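# Truth Discovery by Randomized EM: Global Convergence at the Minimax Rate

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When many sources report on the same entities, their reports disagree, and truth discovery aims to recover the correct values. Xiao et al. (KDD 2016) described such data by a randomized Gaussian mixture model (RGMM) and fitted it by an EM iteration that redraws the source biases in every round. Their guarantee requires a good initial point, small biases and a high signal-to-noise ratio, and it gives error $S^{-1/2}$ for $S$ sources up to an unspecified constant. We remove all three conditions and sharpen the rate. With $N$ entities, bias bound $C$, noise level $\sigma$ and $K\le S$ simulated biases, the population operator contracts toward the truth from every point by a factor $1-\Theta(\kappa)$, where $\kappa=(\sigma+CK^{-1/N})/(\sigma+C)$. If each source receives its own draws, the sample iteration converges geometrically from every start to error $O((\sigma+C)\sqrt{N\kappa/S})$, with absolute constants. Run entity by entity, it is minimax optimal for all $N,S,C,\sigma$. The original update, whose draws are shared among sources, has the same rate with a constant depending on $N$, and we prove that this dependence is unavoidable.

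**CCS Concepts:** Information systems → Data mining

**Keywords:** Truth Discovery; Monte Carlo EM; Global Convergence; Minimax Rate

## 1. INTRODUCTION

Sensors, websites and crowd workers often measure the same quantities and return different answers. Each source has its own bias in addition to random noise. Recovering the underlying values from such reports is called *truth discovery*.

The simplest estimate is the average over sources. Its error decreases like $S^{-1/2}$ and is proportional to the size of the biases. Xiao et al. [21] proposed a model-based alternative. In each round it simulates candidate biases, weights them by how well they explain each report, and averages the corrected reports. Their main result [21, Property 2] bounds the error by a geometrically decreasing term plus a constant times $S^{-1/2}$. It assumes that $\|\mu^*\|/\sigma^2$ is large, that $C/\|\mu^*\|$ is small, and that the iteration starts near the truth $\mu^*$. It leaves open whether the method converges in general, and whether it can improve on the average.

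We answer both questions affirmatively. The obstacle is that the simulated E-step need not be close to the exact one, since that would take exponentially many draws in $N$. We therefore analyze the iteration at its actual number of draws $K$. Its behavior is governed by the length

$$h=\sigma+CK^{-1/N},$$

which is the noise level plus the spacing of the simulated biases. Our results are as follows.

1. The population operator contracts globally, with a gap of exact order $\kappa=h/(\sigma+C)$ (Property 1).
2. With independent draws for each source, the sample iteration reaches an error of order $\sqrt\kappa$ times that of the average, from any start (Property 2). Applied to each entity separately, it attains the minimax rate, which can be as fast as $1/S$ (Corollary 1).
3. The update of [21] has the same rate for each fixed $N$. For large $N$, sharing the draws costs a polynomial factor in $S$ (Property 3).

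Section 2 reviews earlier work and Section 3 defines the model and algorithm. Section 4 states the results, Section 5 compares them with averaging, and Section 6 concludes. All proofs are in the Appendix.

## 2. RELATED WORK

For categorical reports, statistical guarantees for EM were obtained in [9, 22]. For continuous reports, Li et al. [10] approximate the optimum of a truth discovery objective. The closest work to ours is [21], which introduced the model and the iteration studied here.

The analysis in [21] follows the local, population-to-sample method of Balakrishnan et al. [1]. Global results were later proved for symmetric two-component mixtures [14, 20]. Caprio and Johansen [4] prove exponential convergence of EM, including gradient and Langevin variants, under a logarithmic Sobolev inequality. These results do not cover an E-step computed by importance sampling.

The iteration is a form of Monte Carlo EM [19]. Its mean step is a gradient step on the importance weighted bound of Burda et al. [3]. Chérief-Abdellatif et al. [6] prove consistency and efficiency of the maximizer of that bound when the numbers of observations and draws both tend to infinity. They also review the classical asymptotic distinction between shared and independent draws. Surendran et al. [16] give rates of approach to stationary points. Approximating the exact E-step generally needs a number of draws exponential in a Kullback–Leibler divergence [5], and here that divergence is proportional to $N$.

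For one-dimensional symmetric log-concave location families, the optimal error is determined by the Hellinger modulus. It is attained by the maximum likelihood estimator, and Wang and Gao [18] attain it adaptively using order statistics. The minimax rate in Corollary 1 is an instance of that theory. Our contribution there is that the randomized EM iteration attains it.

To our knowledge, no earlier result gives global convergence of this iteration, identifies its contraction rate, or bounds its error uniformly in the dimension, the number of draws and the bias-to-noise ratio.

## 3. METHODOLOGY

### 3.1 Problem Formulation

**Input.** Each of $S$ sources gives a vector $X^s\in\mathbb R^N$ of claims on $N$ entities. We write $\mathcal X=(X^1,\dots,X^S)$.

**Output.** An estimate of the truth vector $\mu^*\in\mathbb R^N$, with error measured in the Euclidean norm.

**Table 1: Notations**

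| Notation | Definition |
|---|---|
| $Q$ | the cube $[-C,C]^N$ |
| $K$ | number of simulated biases, $1\le K\le S$ |
| $L$ | $\sigma+C$ |
| $h$ | $\sigma+CK^{-1/N}$ |
| $\kappa$ | $h/L$ |
| $\varepsilon$ | $\sqrt{NhL/S}$ |

The letters $A$ and $c$ denote positive absolute constants that may change from line to line. Numbered constants stay fixed.

### 3.2 Randomized Gaussian Mixture Model

Following [21, Eq. (1)], we assume

$$X^s=\mu^*+\xi^s,\qquad \xi^s=b^s+\sigma Z^s, \tag{1}$$

where the biases $b^s\sim\mathrm{Uniform}(Q)$ and the noises $Z^s\sim\mathrm{Normal}(0,I_N)$ are all independent. The sign of the bias is immaterial, and $\mu^*$ maximizes the population likelihood. As in the analysis of [21], $C>0$ and $\sigma>0$ are known. We do not analyze the plug-in estimates of them used in its implementation.

### 3.3 EM Solutions for RGMM

Given independent draws $\eta^1,\dots,\eta^K\sim\mathrm{Uniform}(Q)$, put

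$$\omega_k(x)=\frac{e^{-\|x-\eta^k\|^2/2\sigma^2}}{\sum_l e^{-\|x-\eta^l\|^2/2\sigma^2}},\qquad m(x)=\sum_k\omega_k(x)\,\eta^k .$$

Let $m^s$ be this function for the draws assigned to source $s$. The sample and population operators are

$$M_S(\mu)=\frac1S\sum_{s=1}^S\big(X^s-m^s(X^s-\mu)\big),\qquad M(\mu)=\mathbb E\,M_S(\mu). \tag{2}$$

With **shared draws**, all sources use the same $K$ draws. For $K=S$ this is exactly [21, Eq. (9)]. With **independent draws**, each source has its own $K$ draws. The summands in (2) are then independent, which is how the proof of [21, Corollary 1] treats them. Both versions have the same population operator and cost $O(NSK)$ per round.

### 3.4 Algorithm

**Algorithm 1**

1. Choose any $\mu^0$, possibly depending on $\mathcal X$.
2. For $t=0,1,\dots$, generate fresh draws and set $\mu^{t+1}=M_S(\mu^t)$.
3. Return the last iterate.

The *entitywise* version runs Algorithm 1 with $N=1$ on each coordinate, at the same total cost.

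## 4. THEORETICAL ANALYSIS

We begin with the population operator. We then add the randomness of the claims, and finally the randomness of the draws.

### Convergence of population EM

**PROPERTY 1.** *For all $N,K,C,\sigma$, all $\mu\in\mathbb R^N$ and every entity $n$,*

$$|M(\mu)_n-\mu^*_n|\le(1-c\kappa)\,|\mu_n-\mu_n^*| .$$

*The order of the gap is exact: $\nabla M(\mu^*)=\lambda_*I_N$ with $c\kappa\le1-\lambda_*\le A\kappa$.*

PROOF. See §A. □

The number $\lambda_*$ does not depend on $\mu^*$, and it is positive for $K\ge2$ by (5) below. Hence the bound $\lambda\le\exp(-c\|\mu^*\|/\sigma^2)$ stated in [21, Property 1] cannot hold for this operator as $\|\mu^*\|\to\infty$. We use no result of [21] in our proofs.

### Convergence of sample EM

**PROPOSITION 1.** *There is an absolute constant $c_0\in(0,1)$ such that, for every $u\ge1$, with probability at least $1-Ae^{-cu}$,*

$$\big\|\mathbb E[M_S(\mu)\mid\mathcal X]-\mu^*\big\|\le(1-c_0\kappa)\|\mu-\mu^*\|+2u\kappa\varepsilon\quad\text{for all }\mu\in\mathbb R^N .$$

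PROOF. See §B. □

Our main result follows.

**PROPERTY 2.** *Run Algorithm 1 with independent draws. For all $N,S,C,\sigma$, all $1\le K\le S$, every start $\mu^0$, every $t\ge0$ and every $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\|\mu^t-\mu^*\|\le(1-c\kappa)^t\|\mu^0-\mu^*\|+A\sqrt{\frac{N(\sigma+C)(\sigma+CK^{-1/N})}{S}}\;\log\frac2\delta . \tag{3}$$

PROOF. See §C. □

Inequality (3) has the form of [21, Property 2], with no condition on the signal, the bias, the initial point or the number of sources. In the entitywise version its rate cannot be improved by any method.

**COROLLARY 1.** *Let $\kappa_{\rm e}=(\sigma+C/S)/(\sigma+C)$. Run the entitywise version with $K=S$ independent draws, starting from the average. For $t\ge A\kappa_{\rm e}^{-1}\log(1/\kappa_{\rm e})$,*

$$\mathbb E\|\mu^t-\mu^*\|^2\le A\,\frac{N(\sigma+C)(\sigma+C/S)}{S}.$$

*Conversely, every estimator $\hat\mu$ has $\sup_{\mu^*}\mathbb E\|\hat\mu-\mu^*\|^2\ge cN(\sigma+C)(\sigma+C/S)/S$.*

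PROOF. See §D. □

We now turn to the update exactly as written in [21].

**PROPERTY 3.** *Run Algorithm 1 with $K=S\ge2$ shared draws.*

*(a) With probability at least $1-\delta$ over the claims, for every $\mu^0$ and every $t$,*

$$\mathbb E\big[\|\mu^t-\mu^*\|^2\mid\mathcal X\big]\le(1-c\kappa)^t\|\mu^0-\mu^*\|^2+A_{N,\delta}\,\varepsilon^2,$$

*where $A_{N,\delta}$ depends only on $N$ and $\delta$.*

*(b) Fix $C$ and $\sigma$, start at $\mu^0=\mu^*$, and let $N$ grow by adding entities. Almost surely,*

$$\liminf_{N\to\infty}\frac1N\,\mathbb E\big[\|\mu^1-\mu^*\|^2\mid\mathcal X\big]\ge C^2S^{-\alpha-o(1)},\qquad\alpha=\frac{5C^2+15\sigma^2}{7C^2+15\sigma^2}<1,$$

*where $o(1)\to0$ as $S\to\infty$.*

PROOF. See §E. □

Markov's inequality turns (a) into an error bound in probability. Since $\varepsilon^2/N\le L^2/S$, part (b) shows that the constant in (a) must depend on $N$, and that (3) is false for shared draws. The cause is that draws of small norm attract many sources at once, an instance of the hub phenomenon [15].

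## 5. COMPARISON WITH AVERAGING

We report no experiments, and the comparisons below follow from Section 4. The average has root mean squared error of order $L\sqrt{N/S}$.

**Scenario 1: small biases, $C\le\sigma$.** Here $\kappa\ge1/2$. The iteration contracts at a constant rate, and both it and the average are minimax optimal.

**Scenario 2: many entities, $N\ge\log K$.** Here $\kappa\ge1/e$. The contraction rate is again constant, however poor the simulated E-step is. The error bound matches the average.

**Scenario 3: large biases, entitywise version.** The error per entity is of order $\sqrt{\sigma C/S}$ when $C/S\le\sigma\le C$, and of order $C/S$ when $\sigma\le C/S$. The average has error of order $C/\sqrt S$, so the gain can be as large as $\sqrt S$.

## 6. CONCLUSIONS

The randomized EM iteration for RGMM converges from every starting point, for all model parameters. One ratio, $\kappa$, controls both its speed and its gain over averaging. Independent draws make the constants absolute, and treating entities separately makes the error minimax optimal. Two questions remain open: the best dependence on $N$ and $\delta$ for shared draws, where our constant is large, and the effect of estimating $C$ and $\sigma$.

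## APPENDIX

Put $\nu=K\kappa^N$. The definitions give $\sigma\le h$ and $\kappa\ge K^{-1/N}$, and hence

$$\nu\ge1,\quad S\kappa\ge S\kappa^N\ge1,\quad \kappa\varepsilon^2=\frac{Nh^2}S,\quad \frac{\sqrt NL}S\le\varepsilon\le\sqrt Nh,\quad\min\Big(1,\frac hC\Big)\le2\kappa. \tag{4}$$

We write $\xi=b+\sigma Z$ for a generic error vector and $d(x)=\mathrm{dist}(x,Q)$. Note that $d(\xi)\le\sigma\|Z\|$ and $\mathbb P(|\xi_n|>C\mid Z)=\min(1,\sigma|Z_n|/2C)$. The density $p$ of $\xi_n$ is even, nonincreasing on $[0,\infty)$, and at most $1/(2C)$.

We use three standard inequalities [2].

- *Chernoff:* a sum $T$ of independent $[0,1]$-valued variables satisfies $\mathbb P(T\le\mathbb ET/2)\le e^{-\mathbb ET/8}$.
- *Gaussian concentration:* a 1-Lipschitz function of a standard Gaussian vector falls $y$ or more below its mean with probability at most $e^{-y^2/2}$.
- *Efron–Stein:* for a function $f$ of independent variables, $\mathbb E\|f-\mathbb Ef\|^2\le\sum_k\mathbb E\|f-f_k\|^2$ whenever $f_k$ does not depend on the $k$th variable.

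## A. PROOF OF PROPERTY 1

Define

$$\rho(x)=-\sigma^2\,\mathbb E\log\Big(\frac1K\sum_ke^{-\|x-\eta^k\|^2/2\sigma^2}\Big),\qquad g=\nabla\rho .$$

The draws are bounded, so we may differentiate under the expectation:

$$g(x)=x-\mathbb E\,m(x),\qquad\nabla^2\rho(x)=I_N-\sigma^{-2}\,\mathbb E\sum_k\omega_k(\eta^k-m)(\eta^k-m)^{\top}. \tag{5}$$

With $\theta=\mu^*-\mu$, Eq. (2) becomes

$$\mu^*-M_S(\mu)=F_S(\theta)+\frac1S\sum_s(m^s-\mathbb Em)(\xi^s+\theta),\qquad F_S(\theta)=\theta-\frac1S\sum_sg(\xi^s+\theta). \tag{6}$$

For fixed $x$, let $Y$ be one of the draws, with $\eta^k$ selected with probability $\omega_k(x)$, as in [7]. Then $g(x)=x-\mathbb EY$. We need four lemmas, proved in §A.1–A.4.

**LEMMA 1.** *We have $0\preceq\nabla^2\rho\preceq I_N$. As a function of $x_n$, $g_n$ is odd, nondecreasing and 1-Lipschitz.*

**LEMMA 2.** *If $x_n\ge C$, then $g_n(x)\ge\max(x_n-C,\;CK^{-1/N}/e)$, whatever the other coordinates are.*

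**LEMMA 3.** *Let $a$ be the projection of $x$ onto $Q$. Then $V(x):=\mathbb E\|Y-a\|^2\le A(Nh^2+\sqrt Nh\,d(x))$.*

**LEMMA 4.** *We have $\mathbb E\,g_n(\xi)^2\le Ah^2\kappa$ and $\mathbb E\,\partial_ng_n(\xi)\le A\kappa$.*

Suppose $\theta_n=\tau\ge0$, and condition on the coordinates of $\xi$ other than $n$. Regarding $g_n$ as a function of its $n$th argument, oddness shows that the conditional mean of $g_n(\xi+\theta)$ is

$$\int_0^\infty g_n(y)\,\big(p(y-\tau)-p(y+\tau)\big)\,dy .$$

Both factors are nonnegative. For $y\ge L+\tau/2$, Lemma 2 gives $g_n(y)\ge(h+\tau)/6$. On that range the second factor integrates to $\mathbb P(L-\tau/2<\xi_n\le L+3\tau/2)$. This is at least $c\min(1,\tau/L)$, because on $[-L,L]$

$$p\ge p(L)=\frac{\mathbb P(1\le Z_n\le1+2C/\sigma)}{2C}\ge\frac cL .$$

Also, $\mathbb Eg_n(\xi+\theta)$ is odd and 1-Lipschitz in $\theta_n$. Therefore, for all $\theta$,

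$$c\,\theta_n^2\min(1,\kappa+|\theta_n|/L)\le\theta_n\,\mathbb Eg_n(\xi+\theta)\le\theta_n^2, \tag{7}$$

and $\mathbb Eg_n(\xi+\theta)=0$ when $\theta_n=0$. Since $\mu^*-M(\mu)=\theta-\mathbb Eg(\xi+\theta)$, the contraction follows.

The matrix $\nabla M(\mu^*)=I_N-\mathbb E\nabla^2\rho(\xi)$ commutes with all signed permutations, so it equals $\lambda_*I_N$. The bounds on $1-\lambda_*$ follow from (7) and Lemma 4. □

### A.1 Proof of Lemma 1

The upper bound is clear from (5). For convexity we combine the Gumbel-max identity (see [11]) with Prékopa's theorem that marginals of log-concave functions are log-concave [13].

Let $E_k$ be independent standard exponentials, and put $T_k(x)=\|x-\eta^k\|^2/2\sigma^2+\log E_k$. Given the draws, $\exp(\min_kT_k)$ is exponential with rate $\sum_ke^{-\|x-\eta^k\|^2/2\sigma^2}$. So $\rho(x)=\sigma^2\,\mathbb E\min_kT_k(x)$ up to an additive constant.

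The pair $(\eta^1,\log E_1)$ has a log-concave density, and the constraint $T_1(x)\le y$ is jointly convex in $(x,y,\eta^1,\log E_1)$. Hence $(x,y)\mapsto\mathbb P(T_1(x)\le y)$ is log-concave. Its superlevel set at height $u$ is the epigraph of the $u$-quantile $q_u(x)$ of $T_1(x)$, so $q_u$ is convex. Therefore

$$\mathbb E\min_kT_k(x)=\int_0^1q_u(x)\,K(1-u)^{K-1}\,du$$

is convex. Finally, $\rho$ is even in each coordinate, which gives the statement about $g_n$. □

### A.2 Proof of Lemma 2

Fix any $x$. Relative to the uniform law on $Q$, the variable $Y$ has density $y\mapsto K\,\mathbb E[\omega_1(x)\mid\eta^1=y]$. This is at most $K$ and is a nonincreasing function of $\|y-x\|^2$.

Let $z_j$ be the quantile function of $|\eta^1_j-x_j|$. It is piecewise linear with slopes in $\{C,2C\}$, and $z_j(0)=(|x_j|-C)_+$. Put $U_j=z_j^{-1}(|Y_j-x_j|)$. Then $U$ has a density on $[0,1]^N$ that is at most $K$ and is a nonincreasing function of $\sum_jz_j(u_j)^2$.

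We claim that, for every bounded nondecreasing $f$ on $[0,1]$ and every $i$,

$$|x_j|\le C\quad\Longrightarrow\quad\mathbb Ef(U_i/2)\le\mathbb Ef(U_j). \tag{8}$$

This is trivial for $i=j$. For $i\ne j$, the function $z_i(2u)^2-z_j(u)^2$ is nondecreasing on $[0,1/2]$, since its derivative is at least $4(2Cu)C-2(2Cu)(2C)=0$. So for $0\le u<u'\le1/2$,

$$z_i(2u')^2+z_j(u)^2\ge z_i(2u)^2+z_j(u')^2 .$$

The joint density of $(U_i/2,U_j)$ at $(u',u)$ is therefore at most its value at $(u,u')$. It follows that the positive part of $f(U_i/2)-f(U_j)$ has mean at most that of the negative part. This proves (8).

Now let $x_n=C$, so that $g_n(x)=\mathbb E(C-Y_n)=2C\,\mathbb EU_n$. By (8), $\mathbb EU_i\le2\,\mathbb EU_n$ for all $i$. The differential entropy of $U$ is at least $-\log K$. Entropy is subadditive, and a nonnegative variable with mean $y$ has entropy at most $\log(ey)$. Hence

$$-\log K\le N\log(2e\,\mathbb EU_n),$$

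which says that $g_n(x)\ge CK^{-1/N}/e$. Monotonicity extends this to $x_n\ge C$. The bound $g_n(x)\ge x_n-C$ holds because $Y_n\le C$. □

### A.3 Proof of Lemma 3

We prove a bound for subsets of the draws, which is also needed in §E. Write $d=d(x)$ and $w_k=\exp\big((d^2-\|x-\eta^k\|^2)/2\sigma^2\big)$. Since $Q$ is convex, $w_k\le e^{-\|\eta^k-a\|^2/2\sigma^2}$.

For each integer $j\ge1$, choose a cube $Q_j\subset Q$ that contains $a$ and has side $2C\min(j\kappa,1)$. It has probability $p_j=\min(j\kappa,1)^N$ and diameter at most $2\sqrt Njh$.

Fix $I\subset\{1,\dots,K\}$ with $|I|\ge K/3$. Let $J$ be the first $j$ for which $Q_j$ contains at least $|I|p_j/2$ of the draws indexed by $I$. If $p_j=1$, then $J\le j$. Otherwise $|I|p_j\ge j\nu/3$ and Chernoff's bound applies. Thus

$$\mathbb P(J>j)\le e^{-j\nu/24},\qquad\sum_{k\in I}w_k\ge\frac\nu6e^{-R^2/2\sigma^2},\qquad R^2:=(d+2\sqrt NJh)^2-d^2 . \tag{9}$$

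For $I'\supset I$, put $\Lambda=(6/\nu)\sum_{k\in I'}e^{-\|\eta^k-a\|^2/4\sigma^2}$. By (4),

$$\mathbb E\Lambda\le(6K/\nu)\min(1,\sqrt\pi\sigma/C)^N\le6(2\sqrt\pi)^N .$$

Jensen's inequality and (9) give

$$\frac{\sum_{I'}w_k\|\eta^k-a\|^2}{\sum_{I'}w_k}\le4\sigma^2\log\frac{\sum_{I'}w_ke^{\|\eta^k-a\|^2/4\sigma^2}}{\sum_{I'}w_k}\le2R^2+4\sigma^2\log(1+\Lambda). \tag{10}$$

The right side has mean at most $A(Nh^2+\sqrt Nhd)$. Taking $I=I'=\{1,\dots,K\}$ proves the lemma. □

Two consequences are

$$\mathbb E\|m(x)-\mathbb Em(x)\|^2\le V(x),\qquad\|g(x)\|\le d(x)+\sqrt{V(x)}\le A\big(\sqrt Nh+d(x)\big). \tag{11}$$

### A.4 Proof of Lemma 4

If $\sigma\ge C$, then $\kappa\ge1/2$, and both claims follow from Lemma 1. Assume $\sigma<C$. Condition on $(\xi_j)_{j\ne n}$ and regard $\rho$ and $g_n$ as functions of $x_n$. Put $\Delta=\rho(C)-\rho(0)$, and let $x^0$ be $\xi$ with its $n$th coordinate replaced by $0$.

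The variables $C-\eta^k_n$ and $2|\eta^k_n|$ have the same law. With $Y$ defined at $x^0$, Jensen's inequality gives

$$\Delta=-\sigma^2\,\mathbb E\log\sum_k\omega_k(x^0)\,e^{-3(\eta_n^k)^2/2\sigma^2}\le\tfrac32\,\mathbb EY_n^2 .$$

Let $G=\{j:|x_j^0|\le C\}$, which contains $n$. We have $|Y_n|=CU_n$ and $|Y_j-x^0_j|\ge CU_j$. So (8) yields $\mathbb EY_n^2\le4\,\mathbb E(Y_j-x_j^0)^2$ for $j\in G$. Averaging over $G$ gives $\Delta\le6V(x^0)/|G|$.

Now $|G|-1$ is binomial with $N-1$ trials and success probability at least $1/2$, so $\mathbb E|G|^{-3}\le AN^{-3}$. Lemma 3 gives $V(x^0)\le ANh^2(1+\|Z\|/\sqrt N)$. By Cauchy–Schwarz,

$$\mathbb E\Delta^{3/2}\le Ah^3 . \tag{12}$$

On $[0,C]$ the function $g_n$ is nonnegative, nondecreasing and 1-Lipschitz, vanishes at $0$, and has integral $\Delta$. Hence $g_n(C)\le\sqrt{2\Delta}$. Splitting according to whether $|\xi_n|\le C$, we obtain, conditionally,

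$$\mathbb Eg_n(\xi_n)^2\le\frac{\Delta\sqrt{2\Delta}}C+\mathbb E\Big[(\sqrt{2\Delta}+\sigma|Z_n|)^2\,\frac{\sigma|Z_n|}{2C}\Big],\qquad\mathbb Eg_n'(\xi_n)\le\frac{\sqrt{2\Delta}+\sigma}C .$$

Take expectations, and use (12) and $h/C\le2\kappa$. □

## B. PROOF OF PROPOSITION 1

Define

$$B(\theta,\xi)=\rho(\xi+\theta)-\rho(\xi)-\langle g(\xi),\theta\rangle,\qquad B_S(\theta)=\frac1S\sum_sB(\theta,\xi^s).$$

Put $\bar g=S^{-1}\sum_sg(\xi^s)$, $\bar d=S^{-1}\sum_sd(\xi^s)$ and $\kappa(r)=\min\big(1,\kappa+r/(L\sqrt N)\big)$. In §B.1 and §B.2 we show that the following event $\mathcal E_u$ has probability at least $1-Ae^{-cu}$:

$$B_S(\theta)\ge c\,\kappa(\|\theta\|)\,\|\theta\|^2\ \text{ for all }\|\theta\|\ge u\varepsilon,\qquad\|\bar g\|\le u\kappa\varepsilon,\qquad\bar d\le u\sqrt Nh . \tag{13}$$

We have $F_S(\theta)=\theta-\nabla B_S(\theta)-\bar g$. By Lemma 1, $\nabla B_S(\theta)=H\theta$ for an averaged Hessian $0\preceq H\preceq I_N$. Since $H^2\preceq H$, and $B_S$ is convex with $B_S(0)=0$,

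$$\|\theta-\nabla B_S(\theta)\|^2\le\|\theta\|^2-\langle\nabla B_S(\theta),\theta\rangle\le\|\theta\|^2-B_S(\theta). \tag{14}$$

On $\mathcal E_u$, this gives $\|\theta-\nabla B_S(\theta)\|\le(1-c_0\kappa)\|\theta\|$ when $\|\theta\|\ge u\varepsilon$. Otherwise the norm is at most $\|\theta\|\le(1-c_0\kappa)\|\theta\|+u\kappa\varepsilon$. Adding $\|\bar g\|$ proves the proposition. □

### B.1 The first bound in (13)

Let $\|\theta\|=r=u\varepsilon$. The coordinates with $|\theta_n|\ge r/\sqrt{2N}$ carry at least half of $r^2$. Integrating (7) along the segment from $0$ to $\theta$ therefore gives

$$\mathbb EB(\theta,\xi)\ge c_1\kappa(r)r^2$$

for some $c_1\in(0,1)$.

By Lemma 1, $0\le B\le r^2/2$, and $B$ is $r$-Lipschitz in $\xi$. Moreover, $\xi$ is an $L$-Lipschitz image of a standard Gaussian vector, as one sees by generating $b$ with the normal distribution function. Chernoff's bound and Gaussian concentration, with $Sr^2/L^2=\kappa Nu^2$, give

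$$\mathbb P\big(B_S(\theta)\le c_1\kappa(r)r^2/2\big)\le e^{-c_2T},\qquad T=\max\{S\kappa(r),\ \kappa(r)^2\kappa Nu^2\}.$$

Comparing volumes in a spherical shell shows that the unit sphere has an $\epsilon$-net of size at most $2N(1+2/\epsilon)^{N-1}$. For $\epsilon=c_1\kappa/4$, this is at most $e^{A_1N}\kappa^{1-N}\le e^{A_1N}S\kappa$. The function $B_S$ is $r$-Lipschitz on the ball of radius $r$. Hence $B_S\ge c_1\kappa(r)r^2/4$ on the whole sphere of radius $r$, except with probability

$$S\kappa\,e^{A_1N-c_2T}. \tag{15}$$

Put $A_2=\max(1,3A_1/c_2)$. We bound $T$ from below in three ways.

1. Clearly $T\ge S\kappa$.
2. We have $T\ge u$. If $\kappa(r)<1$, then $S\kappa(r)\ge u$ by (4). If $\kappa(r)=1$, then $T\ge(S\kappa Nu^2)^{1/2}\ge u$.
3. We have $T\ge A_2N$ once $u$ exceeds an absolute constant. This follows from the first two bounds if $S\kappa\ge A_2N$ or $N=1$. Otherwise $\kappa^{1-N}\le S\kappa<A_2N$ with $N\ge2$, so $\kappa\ge1/(2A_2)$, and we use $T\ge\kappa^3Nu^2$.

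Thus (15) is at most $S\kappa\,e^{-c_2(S\kappa+u)/3}\le Ae^{-cu}$. Smaller $u$ are covered by enlarging $A$.

Take a union bound over the radii $2^ju\varepsilon$, $j\ge0$. The function $B_S$ is nondecreasing along rays from $0$, and $\kappa(2r)\le2\kappa(r)$. This proves the first bound in (13), with $c=c_1/32$.

### B.2 The other bounds in (13)

We use the hyperbolic cosine argument of Pinelis [12]. The Hessian of $\cosh\|y\|$ is at most $\cosh\|y\|\,I_N$, and $\cosh\|y+w\|\le e^{\|w\|}\cosh\|y\|$. For independent centered vectors $W_s$, Taylor's formula applied one summand at a time gives

$$\mathbb E\cosh\Big\|y+\sum_sW_s\Big\|\le\cosh\|y\|\;\exp\Big(\frac12\sum_s\mathbb E\,\|W_s\|^2e^{\|W_s\|}\Big). \tag{16}$$

Take $y=0$ and $W_s=g(\xi^s)/(S\kappa\varepsilon)$. By (4), $(S\kappa\varepsilon)^2=S\kappa Nh^2\ge Nh^2$. So (11) gives $\|W_s\|\le A\big(1+d(\xi^s)/(\sqrt Nh)\big)$. We claim that

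$$\mathbb E\,\|g(\xi^s)\|^2e^{\|W_s\|}\le ANh^2\kappa .$$

On $\{d(\xi^s)\le\sqrt Nh\}$ the exponential is bounded, and Lemma 4 applies. On the complement, (11) bounds the integrand by

$$A\sigma^2e^{A\|Z^s\|/\sqrt N}\sum_n(Z^s_n)^2\,\mathbf 1\{|\xi^s_n|>C\}.$$

Its mean is at most $AN\sigma^2\kappa$, because $\mathbb P(|\xi_n|>C\mid Z)\le2\kappa(1+|Z_n|)$ and $\|Z\|/\sqrt N$ has exponential moments bounded uniformly in $N$. This proves the claim.

Now (16) gives $\mathbb E\cosh(\|\bar g\|/\kappa\varepsilon)\le A$. Also, by Jensen's inequality, $\mathbb Ee^{\bar d/(\sqrt Nh)}\le\mathbb Ee^{\|Z\|/\sqrt N}\le A$. Markov's inequality finishes the proof of (13).

## C. PROOF OF PROPERTY 2

Condition on claims in $\mathcal E_u$, and put $\theta^t=\mu^*-\mu^t$. Let $v(\theta)$ be the mean squared norm, over the draws, of the simulation term in (6). By independence, (11), Lemma 3 and (4),

$$v(\theta)\le\frac AS\Big(Nh^2+\sqrt Nh\,(\bar d+\|\theta\|)\Big)\le A_3\,\kappa\varepsilon\,(u\varepsilon+\|\theta\|).$$

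Let $\beta=\min(1/2,\,c_0/(4A_3))$, $y_t=\beta\|\theta^t\|/\varepsilon$ and $\ell=\log\cosh$. On $[0,\infty)$ the function $\ell$ is convex, increasing and 1-Lipschitz, with $\ell(0)=0$ and $y-1\le\ell(y)\le y$.

Given $\theta^t$, apply (16) with $y=\beta F_S(\theta^t)/\varepsilon$ and

$$W_s=\frac\beta{S\varepsilon}(m^s-\mathbb Em)(\xi^s+\theta^t).$$

By (4), $\|W_s\|\le2\beta\sqrt NC/(S\varepsilon)\le1$. Using Proposition 1, we get

$$\begin{aligned}\log\mathbb E\big[e^{\ell(y_{t+1})}\mid\theta^t\big]&\le\ell\big((1-c_0\kappa)y_t+2\beta u\kappa\big)+2A_3\kappa(\beta^2u+\beta y_t)\\&\le\lambda\,\ell(y_t)+Au\kappa,\end{aligned}$$

where $\lambda=1-c_0\kappa/2$. Since $x\mapsto x^\lambda$ is concave,

$$\log\mathbb Ee^{\ell(y_{t+1})}\le\lambda\log\mathbb Ee^{\ell(y_t)}+Au\kappa .$$

Iterating gives $\log\mathbb Ee^{\ell(y_t)}\le\lambda^ty_0+Au$. By Markov's inequality, $y_t\le\lambda^ty_0+Au$ with conditional probability at least $1-e^{-u}$. Choosing $u=A\log(2/\delta)$ proves (3). □

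## D. PROOF OF COROLLARY 1

For one entity and $K=S$ we have $\kappa=\kappa_{\rm e}$. Integrating the tail in (3) gives

$$\mathbb E|\theta^t|^2\le2(1-c\kappa)^{2t}\,\mathbb E|\theta^0|^2+A\varepsilon^2 .$$

The average satisfies $\mathbb E|\theta^0|^2\le L^2/S=\varepsilon^2/\kappa$. Summing over entities proves the upper bound.

For the lower bound, we first show that the Fisher information $\mathcal I=\int p'^2/p$ is at most $A/(\sigma L)$. Convolution does not increase Fisher information, so $\mathcal I\le\sigma^{-2}$. This suffices if $\sigma\ge C$. If $\sigma<C$, let $\phi$ be the standard normal density and write $y=C+\sigma z$ for $y\ge0$. Then

$$|p'(y)|\le\frac{\phi(z)}{2C\sigma},\qquad p(y)=\frac{\mathbb P(z\le Z_n\le z+2C/\sigma)}{2C}\ge\frac{\phi(z_++1)}{2C}.$$

Hence $\mathcal I\le(C\sigma)^{-1}\int\phi(z)^2/\phi(z_++1)\,dz\le A/(\sigma L)$.

Let $p_\tau=p(\cdot-\tau)$. We have $\int(\sqrt p-\sqrt{p_\tau})^2\le\tau^2\mathcal I/4$, and also $\int(\sqrt p-\sqrt{p_\tau})^2\le\|p-p_\tau\|_1\le\tau/C$. For

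$$\tau=\max\{(S\mathcal I)^{-1/2},\ C/(4S)\},$$

the integral is therefore at most $1/(4S)$. Adjacent points of $\{0,\tau\}^N$ then give laws of $\mathcal X$ at total variation distance at most $1/2$. Assouad's lemma [17] gives worst-case risk at least $cN\tau^2$. Finally,

$$\tau^2\ge c\Big(\frac{\sigma L}S+\frac{C^2}{S^2}\Big)\ge c\,\frac{L(\sigma+C/S)}S. \qquad\square$$

## E. PROOF OF PROPERTY 3

### E.1 Proof of part (a)

Until the last paragraph of this subsection, $A$ and $c$ may depend on $N$. Let $m_{-k}$ be $m$ computed without the $k$th draw. Put

$$D_k(x)=\|m(x)-m_{-k}(x)\|=\omega_k(x)\,\|\eta^k-m_{-k}(x)\|,\qquad\Psi(x,x')=\sum_k\mathbb E\,D_k(x)D_k(x').$$

Define $v(\theta)$ as in §C, now for shared draws. The Efron–Stein inequality gives

$$v(\theta)\le S^{-2}\sum_{s,s'}\Psi(\xi^s+\theta,\ \xi^{s'}+\theta). \tag{17}$$

**A first bound on $\Psi$.** In the notation of §A.3,

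$$\sum_kD_k^2\le2\sum_k\omega_k\|\eta^k-a\|^2+2\max_k\|m_{-k}-a\|^2 .$$

Split the indices into two sets of size at least $K/3$. Deleting a draw leaves one of them intact. So (10), applied with each set as $I$ and with $\Lambda$ enlarged to the sum over all draws, gives $\Psi(x,x)\le Ah(h+d(x))$. By Cauchy–Schwarz,

$$\Psi(x,x')\le Ah\,\big(h+d(x)+d(x')\big). \tag{18}$$

**A second bound on $\Psi$.** Condition on $\eta^K=y$ and put $r=\|y-a\|$. Use §A.3 with $I=I'=\{1,\dots,K-1\}$. From (10) and $\log^2(1+\Lambda)\le\Lambda$, we get $\mathbb E\|m_{-K}-a\|^4\le A(h+d)^4$. From (9), with $\gamma=1/(400\sqrt N)$,

$$\omega_K\le\min\Big\{1,\ \frac6\nu e^{(R^2-r^2)/2\sigma^2}\Big\}\le Ae^{\gamma(R-r)/h}. \tag{19}$$

The second inequality is trivial for $r\le R$. For $r>R$ it follows from $(r^2-R^2)/2\sigma^2\ge(r-R)^2/2h^2\ge(r-R)/h-1/2$. Recall that $R\le d+2\sqrt NJh$, and consider three cases.

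- On $\{J>1\}$, use the second bound in (19) and $\mathbb E[e^{J/50};J>1]\le Ae^{-\nu/24}\le A\nu^{-4}$.
- On $\{J=1\}$ with $h\ge2\sigma$, we have $\kappa\le2K^{-1/N}$ and so $\nu\le2^N$. Use the second bound again.
- On $\{J=1\}$ with $h<2\sigma$, we have $R^2/2\sigma^2\le A(1+d/h)$. Use the first bound.

Together these give $(\mathbb E\omega_K^4)^{1/4}\le A\nu^{-1}e^{(Ad-cr)/h}$. Apply Cauchy–Schwarz, absorb the factor $1+(r+d)/h$ into the exponential, and use $r\ge\|y-x\|-d$. This yields

$$\mathbb E[D_K(x)^2\mid\eta^K=y]^{1/2}\le\frac{Ah}\nu\,e^{(A\,d(x)-c\|y-x\|)/h}.$$

For $y$ uniform on $Q$, (4) gives $\mathbb Ee^{-c\|y-x\|/h}\le A\kappa^N$. By Cauchy–Schwarz, the triangle inequality and $K\kappa^N=\nu$,

$$\Psi(x,x')\le\frac{Ah^2}\nu\exp\Big(\frac{A(d(x)+d(x'))-c\|x-x'\|}h\Big). \tag{20}$$

**Variance near the truth.** For a pair of sources put $\tau=h(1+\|Z^s\|+\|Z^{s'}\|)$ and $q=\|b^s-b^{s'}\|$. These are independent. By (20), the corresponding term of (17) is at most

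$$Ah^2\nu^{-1}e^{A(\|\theta\|+\tau)/h-cq/h}.$$

For $s\ne s'$ we have $\mathbb Ee^{-cq/h}\le A\kappa^N$, and the diagonal pairs form a fraction $1/S\le\kappa^N$. Hence

$$\mathbb E\sup_\theta e^{-A\|\theta\|/h}\,v(\theta)\le Ah^2/S\le A\kappa\varepsilon^2 . \tag{21}$$

**Variance far from the truth.** Now let $r\ge h$ be a radius and let $\|\theta\|\le r$. Use (18) when $q$ is at most a large constant times $r+\tau$, and (20) otherwise. Each term of (17) is then at most $Ah(r+\tau)e^{-cq/(r+\tau)}$. For $s\ne s'$,

$$\mathbb E[e^{-cq/(r+\tau)}\mid\tau]\le\min\big(1,A(r+\tau)/C\big).$$

Since $\min(1,r/C)+1/S\le A\kappa(r)$, we obtain

$$\mathbb E\sup_{\|\theta\|\le r}v(\theta)\le Ahr\,\kappa(r).$$

Apply Markov's inequality at $r=2^jh$, $j\ge1$, with failure probabilities proportional to $\delta2^{-j/2}$. With probability at least $1-\delta/3$,

$$v(\theta)\le\frac A\delta\sqrt{\frac h{\|\theta\|}}\;\kappa(\|\theta\|)\,\|\theta\|^2\qquad\text{for all }\|\theta\|\ge h. \tag{22}$$

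**The recursion.** Choose $u=u(\delta)$ with $\mathbb P(\mathcal E_u)\ge1-\delta/3$. Since $\varepsilon\le\sqrt Nh$, (13) and (22) give $v(\theta)\le B_S(\theta)/2$ for $\|\theta\|\ge A_{N,\delta}h$. For smaller $\theta$, apply Markov's inequality to (21). After enlarging $A_{N,\delta}$, we have with probability at least $1-\delta$ both $\mathcal E_u$ and

$$v(\theta)\le\tfrac12B_S(\theta)+A_{N,\delta}\,\kappa\varepsilon^2\qquad\text{for all }\theta .$$

By (13), $B_S(\theta)\ge c\kappa(\|\theta\|^2-u^2\varepsilon^2)$ for all $\theta$, where $c$ is again absolute. Then (6) and (14) give

$$\begin{aligned}\mathbb E\big[\|\theta^{t+1}\|^2\mid\mathcal X,\theta^t\big]&\le\|\theta^t\|^2-\tfrac12B_S(\theta^t)+2u\kappa\varepsilon\|\theta^t\|+A_{N,\delta}\,\kappa\varepsilon^2\\&\le(1-c\kappa)\|\theta^t\|^2+A_{N,\delta}\,\kappa\varepsilon^2 .\end{aligned}$$

Iterating proves (a). □

### E.2 Proof of part (b)

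Fix $S$. We have $\theta^1=\sum_k\pi_k\eta^k-\bar\xi$, where $\pi_k=S^{-1}\sum_s\omega_k(\xi^s)$ and $\bar\xi=S^{-1}\sum_s\xi^s$. Almost surely, the empirical third absolute moments of the coordinates of each $\xi^s$ stay bounded, and

$$\langle\xi^s,\xi^{s'}\rangle/N\to(\sigma^2+C^2/3)\,\mathbf 1\{s=s'\}.$$

Condition on such claims. In $L^1$, $\langle\eta^k,\eta^l\rangle/N\to(C^2/3)\mathbf 1\{k=l\}$ and $\langle\bar\xi,\eta^k\rangle/N\to0$. Thus

$$\liminf_N\frac{\mathbb E\|\theta^1\|^2}N\ge\frac{C^2}3\liminf_N\mathbb E\sum_k\pi_k^2 .$$

By Lyapunov's central limit theorem, the scores

$$N^{-1/2}\big(\langle\xi^s,\eta^k\rangle-\|\eta^k\|^2/2+NC^2/6\big)$$

converge jointly to a centered Gaussian array $(G_{sk})$. Its columns are independent. Within a column, two distinct entries have correlation

$$\chi=\frac{C^4/45}{C^4/45+(\sigma^2+C^2/3)C^2/3}=\frac{C^2}{6C^2+15\sigma^2}.$$

The weights are proportional to the exponentials of $\sqrt N/\sigma^2$ times the scores, and ties have probability zero in the limit. So the weights $\omega_k(\xi^s)$ converge jointly in law to the indicators of $k=\arg\max_lG_{sl}$. It follows that $\lim_N\mathbb E\sum_k\pi_k^2\ge P$, where $P$ is the probability that rows 1 and 2 have the same maximizer.

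Probabilities of this kind were evaluated in [8], and a short lower bound suffices here. Normalize the variances to one and put $z=\sqrt{2\log S}$. With probability tending to one, all entries of the two rows outside a given column are below $z$. Integrating the bivariate density over $[z,z+1]^2$ shows that both entries in that column exceed $z$ with probability at least $S^{-2/(1+\chi)-o(1)}$. These two events are independent, and their intersections are disjoint for different columns. Therefore

$$P\ge S^{-(1-\chi)/(1+\chi)-o(1)}=S^{-\alpha-o(1)}. \qquad\square$$
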